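# Frequency-Based Learnability of Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed Nash equilibrium is never asymptotically stable under replicator dynamics, but it can become so when each player passes her own payoffs through a linear filter. When the filters must themselves be stable, some equilibria can be learned and others cannot, and the boundary was unknown. We determine it using the modal view of LookAhead: averaging with one's own past can cancel all rotating modes at once, so only real modes can obstruct learning. This gives a necessary and sufficient condition for every regular equilibrium of every finite game. In all two-player games, and in almost all games when payoff levels are observed, the condition is that the equilibrium has index $+1$. When players use only payoff differences, generic games have exactly one further obstruction. It produces an open set of games whose unique equilibrium cannot be learned.

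## 1 Introduction

A learning rule is *uncoupled* if each player updates her strategy without access to the others' payoff functions. Standard rules of this kind handle mixed equilibria badly. Replicator dynamics make only strict equilibria asymptotically stable (Ritzberger and Weibull, 1995), and no uncoupled first-order dynamics converge in all games (Hart and Mas-Colell, 2003).

*Higher-order* rules give each player an auxiliary linear system driven by her payoffs. Suitable systems stabilize any isolated completely mixed equilibrium (Toonsi and Shamma, 2023, 2025). However, they may have to be unstable on their own, and then a player can fail to best respond even to a constant environment. Requiring stable systems removes this defect, but makes some equilibria unlearnable (Toonsi and Shamma, 2023; Abdelraouf et al., 2026). This leaves two questions:

> *(1) Which equilibria can be learned with stable auxiliary systems?*
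>
> *(2) Is the answer given by the index of the equilibrium?*

We approach them through an idea from hyperparameter selection. To tune LookAhead (LA), Sanyal et al. (2026) let the dominant mode of the game turn by about $\pi$ and then average it with its starting point. We observe that this cancellation works however fast the mode grows, and that it can be arranged for all rotating modes together. Consequently,

> *an equilibrium is learnable exactly when its unstable modes can be made to rotate.*

Whether the players can do this separately is a question about the real zeros of one determinant.

**Contributions.**

1. We give an exact learnability criterion for every regular equilibrium (Theorem 1).
2. We evaluate the criterion.
   - (a) It reduces to index $+1$ in all two-player games, and in almost all games where some mixing player observes at least two numbers (Theorem 2).
   - (b) In the remaining generic case, a sign pattern of the inverse Jacobian is the only other obstruction (Theorem 3).
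3. We construct an open set of games with no learnable equilibrium when players use only payoff differences (Theorem 4).

**Additional insights.**

- LA can be tuned to stabilize a rest point exponentially if and only if no mode lies in $[0,\infty)$ (Lemma 1).
- The same spectral test decides learnability with one scalar filter shared by all players (Corollary 1).

**Related works.** LA is due to Zhang et al. (2019) and was brought to games by Chavdarova et al. (2021). Ha and Kim (2022) gave conditions under which it stabilizes an unstable base method. From Sanyal et al. (2026) we take the phase rule and the cap on the averaging weight; we assume none of their theorems. That feedback from one's own past damps oscillatory instabilities but not real ones is also familiar from delayed feedback control (Pyragas, 1992; Nakajima, 1997) and selective frequency damping (Åkervik et al., 2006).

Closest to our problem, Toonsi and Shamma (2023, 2025) connected higher-order learning with stabilization by stable controllers, and gave sufficient conditions and a negative example. Abdelraouf et al. (2026) found a class of games that no stable, strictly proper filter stabilizes. In control theory, Youla et al. (1974) gave a parity test for stable controllers. Ünyelioğlu et al. (1995) extended it to decentralized controllers when the channels are coupled with rank at least two, and Theorem 2 overlaps with their test in that regime. We need no such rank hypothesis, and Theorem 3 shows that parity alone does not decide the rank-one case.

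For game dynamics without an uncoupledness requirement, index $+1$ is necessary for stability (Demichelis and Ritzberger, 2003). Du (2026) proves the converse for myopic adjustment dynamics in generic symmetric two-player games.

## 2 Preliminaries

**Notation.** Player $i\in\{1,\dots,N\}$ has actions $0,\dots,m_i$, with $m_i\ge1$, and mixed strategy $x_i$. The expected payoff of her action $a$ is $v_{ia}(x)$. "Almost every game" refers to Lebesgue measure on payoff tables with fixed action sets. Matrix norms are spectral, and $\mathrm i=\sqrt{-1}$.

**Definition 2.1 (Feedback).** Under *relative feedback*, player $i$ has the signal $p_i=(v_{ia}-v_{i0})_{a=1}^{m_i}$. Under *full feedback*, $v_{i0}$ is appended to this vector. The length of $p_i$ is $e_i$.

**Definition 2.2 (Higher-order replicator dynamics).** A *filter* is a triple of real matrices $(A_i,B_i,C_i)$, of any state dimension, such that all eigenvalues of $A_i$ have negative real part. Player $i$ keeps a probability vector $q_i$ and a filter state $\xi_i$, and follows

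$$\dot q_{ia}=q_{ia}\big(v_{ia}(x)-\langle q_i,v_i(x)\rangle\big),\qquad \dot\xi_i=A_i\xi_i+B_ip_i(x),\qquad x_{ia}\propto q_{ia}e^{(C_i\xi_i)_a}.\tag{HRD}$$

From an interior start, she plays the softmax of her cumulative payoffs plus a bounded correction. If her payoffs converge, she therefore abandons every action that is suboptimal in the limit.

**Definition 2.3 (Regularity and index).** Let $x^\star$ be a Nash equilibrium, with actions labelled so that $x_i^\star$ has support $\{0,\dots,d_i\}$. Player $i$ *mixes* if $d_i\ge1$. Put $d=\sum_id_i$.

Let $V$ be the Jacobian of $p=(p_i)$ at $x^\star$ along the face of these supports, in the coordinates $(x_{ia})_{1\le a\le d_i}$. Set

$$E_i=[\,I_{d_i}\ \ 0\,]\in\mathbb R^{d_i\times e_i},\qquad E=\operatorname{diag}(E_i),\qquad U=EV.$$

The $d\times d$ matrix $U$ has zero diagonal blocks. The equilibrium is *regular* if every unused action is strictly suboptimal and $U$ is invertible. Its *index* is $\operatorname{sign}\det(-U)$, which is $+1$ if $d=0$.

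In almost every game all equilibria are regular and finite in number, and their indices sum to $+1$ (Harsanyi, 1973; Ritzberger, 1994).

**Definition 2.4 (Learnability).** Given the filters, (HRD) has exactly one rest point at which $x^\star$ is played. It is given by $\xi_i^\star=-A_i^{-1}B_ip_i(x^\star)$ and $q^\star_{ia}\propto x^\star_{ia}e^{-(C_i\xi_i^\star)_a}$. We call $x^\star$ *learnable* if some filters make this rest point locally asymptotically stable.

As in the earlier work, the filters may be tuned to the game, but during play each player sees only her own signal.

**LookAhead.** Write (HRD) as $\dot\eta=\Phi(\eta)$. LA takes $k$ Euler steps of size $\gamma$ and then averages with weight $\alpha\in(0,1)$:

$$\eta\leftarrow(1-\alpha)\eta+\alpha(\mathrm{id}+\gamma\Phi)^k(\eta).\tag{LA}$$

Each player averages only her own state, so (LA) is uncoupled. It preserves the simplices for small $\gamma$.

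**Modes.** The *modes* are the eigenvalues of the Jacobian of $\Phi$ at the rest point. LA turns a mode $\lambda$ into the multiplier $1-\alpha+\alpha(1+\gamma\lambda)^k$.

**Per-player Laplace transform.** Let $\mathcal K$ be the space of real block-diagonal *gains* $K=\operatorname{diag}(K_i)$ with $K_i\in\mathbb R^{d_i\times e_i}$, and put

$$f(K)=\det(I-KV).$$

Let $Q=\operatorname{diag}(Q_i)$, where $Q_i=(x^\star_{ia}\delta_{ab}-x^\star_{ia}x^\star_{ib})_{a,b=1}^{d_i}$ is positive definite. The linearized transfer function from signals to strategies is

$$K(s)=\frac{QE}{s}+H(s).\tag{TF}$$

As the filters vary, $H$ ranges over all block-diagonal real rational matrices that vanish at infinity and have no pole in $\Re s\ge0$. Zero is never a mode, and

$$\text{for }\Re s\ge0,\ s\ne0:\qquad s\text{ is a mode}\iff f(K(s))=0.\tag{Mode}$$

These facts are derived in Appendix A.1.

## 3 Modal Stability Analysis: Learnable Equilibria

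We first extend phase cancellation from the dominant mode to the whole spectrum.

**Lemma 1.** *Let $J$ be a real square matrix. There exist $(k,\alpha,\gamma)$ for which $(1-\alpha)I+\alpha(I+\gamma J)^k$ has spectral radius below one if and only if $J$ has no eigenvalue in $[0,\infty)$. In that case $\gamma$ can be taken arbitrarily small.*

*Proof sketch.* For generic $\gamma$ the rotation angles are rationally independent, so one horizon $k$ brings all of them close to $\pi$. See Appendix A.2.

Since (HRD) is time-invariant, we also need an analogue of LA that has no averaging clock. Pull the state continuously toward $n$ moving anchors:

$$\dot\eta=J\eta-h\sum_{j=1}^n(\eta-\bar\eta_j),\qquad \dot{\bar\eta}_j=a_j(\eta-\bar\eta_j).$$

In the frequency domain this replaces $s$ by

$$\phi(s)=s+h\sum_{j=1}^n\frac{s}{s+a_j}.$$

**Lemma 2.** *Let $\Lambda\subset\mathbb C\setminus[0,\infty)$ be finite. There are $n\ge1$ and $h,a_1,\dots,a_n>0$ such that $\Re\phi(s)>0$ and $\phi(s)\notin\Lambda$ whenever $\Re s\ge0$ and $s\ne0$.*

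*Interpretation.* With well-separated anchor speeds, the only modes of bounded size that remain unstable lie in a thin strip around the positive axis. See Appendix A.3.

### 3.1 Learnability criterion

**Theorem 1.** *Let $x^\star$ be a regular equilibrium. Under either type of feedback, the following are equivalent.*

- *(i) Some filters make its rest point Lyapunov stable under (HRD).*
- *(ii) Some filters make its rest point locally exponentially stable under (HRD).*
- *(iii) Some filters and some $(k,\alpha,\gamma)$ make its rest point locally exponentially stable under (LA).*
- *(iv) For all large $t$, the gains $0$ and $tE$ lie in the same connected component of $\{K\in\mathcal K:f(K)\ne0\}$.*

*In particular, $x^\star$ is learnable if and only if (iv) holds.*

*Proof sketch.* As $s$ runs over the positive axis, $K(s)$ traces a path from large gains to $0$. Each zero of $f$ on this path is a real unstable mode. Conversely, a path that avoids the zeros can be approximated by filters. All remaining unstable modes then rotate, and Lemmas 1 and 2 remove them. See Appendix A.4.

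**Corollary 1.** *A regular equilibrium is learnable with a single scalar filter, applied by every player to each payoff difference, if and only if $QU$ has no positive eigenvalue.*

### 3.2 Pseudocode

The proof of Theorem 1 gives the following selection rule.

> **Algorithm 1** (Choosing filters and LA hyperparameters)
>
> 1. Find a path in $\{f\neq0\}$ from $tQE$, with $t$ large, to $0$.
> 2. Fit $H(s)=\sum_{l\ge1}H_l(1+s)^{-l}$, a finite sum, so that $f(K(s))\ne0$ for all $s>0$.
> 3. Compute the modes $\lambda$, and draw a small $\gamma$ at random.
> 4. Increase $k$ until $w_\lambda=(1+\gamma\lambda)^k$ has real part below one for every $\lambda$.
> 5. Choose $\alpha\in(0,1)$ below $\min_\lambda 2(1-\Re w_\lambda)/|1-w_\lambda|^2$.

### 3.3 Learnability and the index

The *interaction graph* has the mixing players as vertices, with an arc $i\to j$ when $U_{ij}\ne0$.

**Theorem 2.** *A learnable regular equilibrium has index $+1$. Conversely, a regular equilibrium of index $+1$ is learnable in each of the following cases.*

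- *(a) At most two players mix.*
- *(b) The interaction graph is strongly connected, and some player mixes at least three actions.*
- *(c) Some mixing player has $e_i\ge2$, and the game lies outside a null set that depends only on the action sets.*

*Proof sketch.* We have $f(0)=1$, while the sign of $f(tE)$ for large $t$ is the index. For the converse, we fix the gains of all players but one. Outside a set of codimension two, that player's gains with $f>0$ form a nonempty connected set. See Appendix A.5.

Under full feedback every player has $e_i\ge2$, which gives the following.

**Corollary 2.** *In almost every finite game with full feedback, the learnable equilibria are exactly those of index $+1$. If the game has $r$ equilibria, exactly $(r+1)/2$ of them are learnable.*

## 4 Per-player Scalar Gains: Two-Action Case Study

One generic case remains: there are $d\ge3$ mixing players and each has $e_i=1$. This means that feedback is relative and every mixing player has exactly two actions. Put $W=U^{-1}$.

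Call a square matrix $M$ *coherent* if there are signs $\rho_i\in\{\pm1\}$ with $\rho_i\rho_jM_{ij}>0$ for all $i\ne j$. We use the genericity condition

$$W_{ij}\ne0\quad\text{and}\quad W_{ij}W_{jl}W_{li}\ne W_{il}W_{lj}W_{ji}\qquad\text{for all distinct }i,j,l.\tag{Gen}$$

**Theorem 3.** *Let $x^\star$ be a regular equilibrium of this kind.*

- *(a) If $W$ is coherent, then $x^\star$ is not learnable, whatever its index.*
- *(b) If $W$ is not coherent and satisfies (Gen), then $x^\star$ is learnable if and only if it has index $+1$.*
- *(c) In almost every game, every equilibrium of this kind satisfies (Gen).*

*Proof sketch.* Each component of $\{f\ne0\}$ reaches infinity in some orthant. A calculation for three players, followed by induction, joins all orthants of equal parity with at most one exception. By Perron–Frobenius, the exceptional orthant cannot be joined to $0$. See Appendix B.1.

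*Interpretation.* A small subsidy vector $b$ for action $1$ moves the equilibrium by $-Wb$, to first order. Coherence says that, after relabelling actions, subsidizing any one player moves all the others in the same direction. The same sign pattern appears in minimum-rank factor analysis (Shapiro, 1982).

The obstruction can occur even when the game has no other equilibrium.

**Theorem 4.** *There is a nonempty open set of twelve-player, two-action games that have a unique Nash equilibrium, and in which that equilibrium is regular, completely mixed, and not learnable under relative feedback.*

The construction is in Appendix B.2.

## 5 Examples

**Coordination.** Two players each receive $1$ if they choose the same one of $n$ actions, and $0$ otherwise. The uniform equilibrium has $U_{12}=U_{21}=S=I+\mathbf 1\mathbf 1^\top$ and index $(-1)^{n-1}$. By Theorem 2, it is learnable exactly when $n$ is odd.

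For $n=3$ the path is explicit. Let $R_\theta$ be the planar rotation, and take $K_1=tR_\theta S^{-1}E_1$ and $K_2=tS^{-1}E_2$. Then $f=|1-t^2e^{\mathrm i\theta}|^2$, and $K=3tQE$ at $\theta=0$. Increase $\theta$ to $\pi$ while $t$ is large, and then decrease $t$ to $0$. By Corollary 1, a shared scalar filter does not suffice, since $QU$ has the eigenvalue $1/3$.

**Minority game.** Three players each choose one of two actions, and a player receives $1$ if she is alone in her choice. The uniform equilibrium has $U=I-\mathbf 1\mathbf 1^\top$ and index $+1$.

Under either feedback, $KV=\operatorname{diag}(y)U$ with $y$ linear in $K$. The symmetric matrix $\operatorname{diag}(y)-W$ keeps its signature along any path in $\{f\ne0\}$. It is positive definite at $tE$ for large $t$ and indefinite at $0$. So this equilibrium is not learnable, and the null set in Theorem 2(c) cannot be dropped.

**Four players.** Let $x_i$ be the probability of action $1$, and let $p(x)=U(x-\frac12\mathbf 1)$ with

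$$U=\begin{pmatrix}0&4&-1&-1\\4&0&-1&-1\\-1&-1&0&4\\-1&-1&4&0\end{pmatrix},\qquad W=\frac1{24}\begin{pmatrix}1&7&2&2\\7&1&2&2\\2&2&1&7\\2&2&7&1\end{pmatrix}.$$

Here $\det(-U)=192$ and $W$ is coherent. Both positivity of the determinant and coherence persist under perturbation. Under relative feedback, index $+1$ is therefore insufficient on an open set of four-player games.

## 6 Discussion

The modal view splits learnability into two parts. Averaging removes every rotating instability, and the real instabilities are decided by the components of $\{f\ne0\}$. Theorems 2 and 3 make this decision explicit for every equilibrium of almost every finite game. Theorem 1 also covers the regular equilibria of nongeneric games.

The guarantees are local, and the filters depend on the game. We do not bound the order of the filters or the convergence rate, and the resulting dynamics may be slow. Finding such bounds is a natural next step.

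## A Missing Proofs for General Games

### A.1 Linearization

For an unused action, the linearized equation is $\delta\dot q_{ia}=(v_{ia}-v_{i0})(x^\star)\,\delta q_{ia}$. The Jacobian is thus block triangular, and these coordinates contribute negative modes. The other modes are those of the invariant face on which all unused $q_{ia}$ vanish.

Subtracting row $0$ of $C_i$ from every row does not change play, so assume that row $0$ is zero. Let $\bar C_i$ consist of rows $1,\dots,d_i$, and let $A,B,\bar C$ be the corresponding block-diagonal matrices.

On the face, put $z_{ia}=\log(q_{ia}/q_{i0})$ for $1\le a\le d_i$. Then $\dot z=Ep(x)$ and $\log(x_{ia}/x_{i0})=z_{ia}+(\bar C_i\xi_i)_a$. Hence

$$\delta\dot z=EV\delta x,\qquad \delta\dot\xi=A\,\delta\xi+BV\delta x,\qquad \delta x=Q(\delta z+\bar C\delta\xi).$$

This gives (TF) with $H(s)=Q\bar C(sI-A)^{-1}B$. Every $H$ of the stated kind arises in this way, from minimal realizations of the blocks $Q_i^{-1}H_i$.

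By Sylvester's determinant identity, the characteristic polynomial on the face is

$$\det(sI-A)\,s^df(K(s))=\det(sI-A)\det\big(sI-QU-sH(s)V\big).$$

It is nonzero at $s=0$ by regularity, and (Mode) follows. ∎

### A.2 Proof of Lemma 1

An eigenvalue $\lambda\ge0$ has multiplier at least one for all hyperparameters.

Suppose there is no such eigenvalue. Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues with positive imaginary part, and put $\theta_j(\gamma)=\arg(1+\gamma\lambda_j)$ for $\gamma>0$. The derivatives

$$\theta_j'(\gamma)=\frac1{2\mathrm i}\left(\frac1{\gamma+1/\lambda_j}-\frac1{\gamma+1/\bar\lambda_j}\right)$$

have disjoint sets of poles, so they are linearly independent. Every nontrivial integer combination of the $\theta_j$ is therefore a nonconstant analytic function. It lies in $2\pi\mathbb Z$ for only countably many $\gamma$.

Choose $\gamma$ outside the union of these countable sets, and small enough that $|1+\gamma\lambda|<1$ for every negative eigenvalue. By Kronecker's theorem, the positive multiples of $(\theta_1,\dots,\theta_r)$ are dense modulo $2\pi$. So some $k\ge1$ has $\cos(k\theta_j)<0$ for all $j$.

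Now $w=(1+\gamma\lambda)^k$ has $\Re w<1$ for every eigenvalue $\lambda$. Thus

$$|1-\alpha+\alpha w|^2=1-2\alpha(1-\Re w)+\alpha^2|1-w|^2<1$$

whenever $0<\alpha<2(1-\Re w)/|1-w|^2$. ∎

### A.3 Proof of Lemma 2

We may assume $\Lambda\neq\varnothing$. Let $h$ be the distance from $\Lambda$ to $[0,\infty)$. Choose $n$ with $nh>2\max_{\lambda\in\Lambda}|\lambda|$. Then choose $\varepsilon\in(0,\frac12]$ with $\varepsilon(1+nh)<h/2$, and set $a_j=\varepsilon^{2j}$.

Let $\Re s\ge0$ and $s\ne0$, and put $\omega_j=s/(s+a_j)$. Then $|\omega_j-\frac12|\le\frac12$ and $\omega_j\ne0$. Hence $\Re\omega_j>0$, and so $\Re\phi(s)>0$. Since $|s+a_j|\ge\max(|s|,a_j)$,

$$|\omega_j|\le\varepsilon\ \text{ if }|s|\le\varepsilon^{2j+1},\qquad |1-\omega_j|\le\varepsilon\ \text{ if }|s|\ge\varepsilon^{2j-1}.$$

If $|s|\ge\varepsilon$, the second bound holds for all $j$. Then $\Re\phi(s)\ge nh/2>\max_{\lambda\in\Lambda}|\lambda|$.

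If $|s|<\varepsilon$, one of the two bounds holds for all but at most one $j$. Then $|\Im\phi(s)|\le\varepsilon+h/2+nh\varepsilon<h$, so $\phi(s)$ is at distance less than $h$ from $[0,\infty)$.

In both cases $\phi(s)\notin\Lambda$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

We show that each condition is equivalent to

$$\text{for some filters, no mode lies in }[0,\infty).\tag{$*$}$$

**(ii) ⇒ (i) ⇒ $(*)$, and (iii) ⇒ $(*)$.** The first implication is immediate. A positive mode $\lambda$ belongs to the invariant face, whose relative interior contains the rest point. It makes (HRD) unstable, and it gives (LA) the multiplier $1-\alpha+\alpha(1+\gamma\lambda)^k>1$.

**Large gains.** For any $K(s)$ of the form (TF), as $s\downarrow0$,

$$s^df\big(\tau K(s)+(1-\tau)E/s\big)\longrightarrow\det\big(-(\tau Q+(1-\tau)I)U\big)\ne0,$$

uniformly in $\tau\in[0,1]$. So for all small $s>0$, the segment from $K(s)$ to $E/s$ lies in $\{f\ne0\}$.

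**$(*)$ ⇒ (iv).** By (Mode), the path $s\mapsto K(s)$, $s>0$, lies in $\{f\ne0\}$. It tends to $0$ as $s\to\infty$, and $f(0)=1$. Join it to the segment above.

**(iv) ⇒ $(*)$.** The segment for $H=0$ shows that $QE/s$ lies in the component of $0$ for all $s$ in some interval $(0,s_0]$. This component is open, hence path connected. So there is a continuous map $K_0:(0,\infty]\to\{f\ne0\}$ with $K_0(s)=QE/s$ for $s\le s_0$ and $K_0(\infty)=0$.

The function $H_0(s)=K_0(s)-QE/s$ extends continuously to $[0,\infty]$. It vanishes on $[0,s_0]$ and at $\infty$. By Weierstrass's theorem in the variable $1/(1+s)$, it is a uniform limit of finite sums

$$H(s)=\sum_{l\ge1}H_l(1+s)^{-l},\qquad H_l\in\mathcal K.$$

Fix $s_1\in(0,s_0]$ such that $sI-QU-sYV$ is invertible for all $s\in[0,s_1]$ and $\|Y\|\le1$. The set $K_0([s_1,\infty])$ is a compact subset of $\{f\ne0\}$. Any sufficiently close approximation $H$ therefore has $f(QE/s+H(s))\ne0$ for all $s>0$. By (Mode), this is $(*)$.

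**$(*)$ ⇒ (iii).** Apply Lemma 1 to the Jacobian of $\Phi$.

**$(*)$ ⇒ (ii).** Let $K(s)$ be the transfer function of filters satisfying $(*)$. Apply Lemma 2 to their set of modes, and put

$$\psi(s)=\phi\big(s/\phi'(0)\big),\qquad \tilde K(s)=K(\psi(s)).$$

Here $\phi'(0)>0$. We have $\psi(s)=s+O(s^2)$ near $0$ and $\psi(\infty)=\infty$. At every other point of the closed right half-plane, $\psi$ is finite with positive real part. Hence

$$\tilde K(s)-\frac{QE}s=QE\left(\frac1{\psi(s)}-\frac1s\right)+H(\psi(s))$$

is block diagonal, real rational, zero at infinity, and free of poles in $\Re s\ge0$. So $\tilde K$ is the transfer function of new filters.

For $\Re s\ge0$ and $s\ne0$, the number $\psi(s)$ has positive real part and is not a mode of the old system. Thus $f(\tilde K(s))\ne0$. All modes of the new system have negative real part, which gives (ii). ∎

**Proof of Corollary 1.** A shared scalar filter gives $K(s)=\kappa(s)QE$ with $\kappa(0+)=+\infty$ and $\kappa(\infty)=0$. So $\kappa$ takes every positive value on $(0,\infty)$, and a positive eigenvalue of $QU$ produces a positive mode. If there is no such eigenvalue, then $H=0$ satisfies $(*)$. The last construction then gives $\tilde K=QE/\psi$, which comes from the scalar filter $1/\psi(s)-1/s$. ∎

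### A.5 Proof of Theorem 2

We have $f(tE)=t^d\det(-U)+O(t^{d-1})$ and $f(0)=1$. So (iv) forces index $+1$.

For the converse, it suffices to find a subspace of $\mathcal K$ that contains $E$ and on which $\{f>0\}$ is connected. Players who do not mix have empty gains, so we omit them. For square block-diagonal $L=\operatorname{diag}(L_i)$, put

$$g(L)=f(LE)=\det(I-LU)=\det(-U)\det(L-W),\qquad W=U^{-1}.$$

We need three lemmas. For scalar blocks, the first is classical (see Hartfiel and Loewy, 1984).

**Lemma 3.** *If the interaction graph is strongly connected, then $g$ has no nonconstant factor that is independent of $L_1$.*

*Proof.* Suppose $g=g_1g_2$, where $g_2$ is such a factor. Since $g$ is affine in each entry of $L$, no entry occurs in both factors. The top-degree part of $g$ is $\det(-U)\prod_i\det L_i$, and each $\det L_i$ is irreducible. So each $\det L_i$ divides the top-degree part of one factor, and all entries of $L_i$ occur in that factor only. Choose $j\neq1$ whose block occurs in $g_2$.

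The mixed derivatives of $\log|g|$ in $L_1$ and $L_j$ vanish. Put $T=U(I-LU)^{-1}$. The mixed derivative in directions $X_1$ and $X_j$ equals $-\operatorname{tr}(T_{1j}X_jT_{j1}X_1)$. So each entry of $T_{1j}$ times each entry of $T_{j1}$ is zero. These entries are rational functions, so one of the two blocks vanishes identically.

Now take a shortest path $1=i_0\to\dots\to i_r=j$. Set $L_{i_l}=\varepsilon Y_l$ at its interior vertices, and set all other blocks to zero. The Neumann series gives

$$T_{1j}=\varepsilon^{r-1}U_{i_0i_1}Y_1U_{i_1i_2}\cdots Y_{r-1}U_{i_{r-1}i_r}+O(\varepsilon^r).$$

Each block of $U$ in this product is nonzero, so the product is nonzero for suitable $Y_l$. Thus $T_{1j}\not\equiv0$. In the same way $T_{j1}\not\equiv0$, a contradiction. ∎

**Lemma 4.** *Let $P(X,Y)$ be a real polynomial in two groups of variables. Let $Z$ be a real algebraic set of codimension at least two in the $Y$-space. If $\{X:P(X,Y)>0\}$ is nonempty and connected for every $Y\notin Z$, then $\{P>0\}$ is connected.*

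*Proof.* The complement of $Z$ is connected. The set $\{P>0,\ Y\notin Z\}$ projects onto it by an open map with connected fibers, so that set is connected. It is also dense in $\{P>0\}$. ∎

To apply Lemma 4, we use the fact that polynomials with no common nonconstant factor have a common zero set of codimension at least two.

**Lemma 5.** *Fix the supports, and let $\mathcal N$ be a null set in the space of matrices $V$ with zero diagonal blocks. Almost every game has no equilibrium with these supports and with $V\in\mathcal N$.*

*Proof.* For any profile $x$, the Taylor coefficients at $x$ of the full-feedback signals are linear coordinates on the space of games. The entries of $V$ outside its diagonal blocks are among these coordinates. Indifference on the supports sets $d$ other coordinates to zero, and $x$ has $d$ degrees of freedom on the face.

The pairs of a game and an indifferent profile are thus parametrized by an open subset of a Euclidean space with the dimension of the space of games. The parameters with $V\in\mathcal N$ form a null set. The game depends polynomially on the parameters, so the image of this set is null. ∎

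**Case (b).** Say $d_1\ge2$. Write $L=\operatorname{diag}(X,Y)$ with $X=L_1$. Let $W'$ be the principal block of $W$ on the other players, and put $b(Y)=\det(Y-W')$.

The polynomial $b$ is nonzero and affine in each variable, so it has no repeated factor. Hence $Z_1=\{b=0,\ \nabla b=0\}$ has codimension at least two. By Lemma 3, so does $Z_2=\{Y:g(\cdot,Y)\equiv0\}$. Fix $Y\notin Z_1\cup Z_2$. Since $Y\notin Z_1$, the matrix $Y-W'$ has corank at most one.

If $Y-W'$ is invertible, a Schur complement gives $g=c\det(X-S)$ for some matrix $S$ and some $c\ne0$. The real matrices whose determinant has a prescribed sign form a nonempty connected set.

If $Y-W'$ has corank one, reduce it to $\operatorname{diag}(I,0)$ by row and column operations and eliminate the identity block. This gives

$$g=c\det\begin{pmatrix}X-S&u\\w^\top&0\end{pmatrix},\qquad c\ne0.$$

The vectors $u$ and $w$ are nonzero because $Y\notin Z_2$. Choose invertible $P_1,P_2$ such that $P_1u$ and $P_2^\top w$ both equal the last basis vector. Then $g$ is a nonzero multiple of the leading minor of order $d_1-1\ge1$ of $P_1(X-S)P_2$. Again $\{X:g>0\}$ is nonempty and connected.

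Lemma 4 shows that $\{g>0\}$ is connected.

**Case (a).** If nobody mixes, then $f\equiv1$. Otherwise, invertibility of $U$ forces exactly two mixing players, with $d_1=d_2$ and with $U_{12},U_{21}$ invertible. If $d_1\ge2$, case (b) applies. If $d_1=1$, then $f(tE)=1+t^2\det(-U)>0$ for all $t$.

**Case (c).** By Lemma 5, we may assume that all entries of $U$ outside its diagonal blocks are nonzero. By cases (a) and (b), we may assume that every mixing player has $d_i=1$ and that $d\ge3$. Say $e_1\ge2$. Write

$$U=\begin{pmatrix}0&r_0^\top\\u&U'\end{pmatrix},$$

and let $(0,r^\top)$ be the row of $V$ belonging to player 1's second signal.

Restrict to the gains $K_1=(X_1,X_2,0,\dots,0)$ and $K_j=y_jE_j$ for $j\ne1$, and put $Y=\operatorname{diag}(y_j)$. Then

$$f=a-(X_1r_0+X_2r)^\top w,\qquad a=\det(I-YU'),\qquad w=\operatorname{adj}(I-YU')\,Yu.$$

The entries of $w$ have no common irreducible factor. Indeed, $(I-YU')w=aYu$, so such a factor would divide $ay_j$ for at least two indices $j$. It would then divide $a$, and hence $g=a-X_1r_0^\top w$, contrary to Lemma 3.

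The polynomial $r_0^\top w$ is nonzero, because $g$ depends on $X_1$. Each of its irreducible factors divides $r^\top w$ only for $r$ in a proper subspace. Thus, for each $U$, the polynomials $r_0^\top w$ and $r^\top w$ are coprime for almost every $r$. The exceptional pairs $(U,r)$ form a semialgebraic set, which is null by Fubini's theorem. Lemma 5 lets us discard them.

The set $Z=\{r_0^\top w=r^\top w=0\}$ now has codimension at least two. For $Y\notin Z$, the set $\{(X_1,X_2):f>0\}$ is an open half-plane. Lemma 4 completes the proof. ∎

## B Missing Proofs for Two-Action Games

### B.1 Proof of Theorem 3

The gains are the matrices $\operatorname{diag}(y)$ with $y\in\mathbb R^d$, and $f$ is a nonzero multiple of

$$F(y)=\det(\operatorname{diag}(y)-W).$$

For a *pattern* $\sigma\in\{\pm1\}^d$, let $O_\sigma=\{y:\sigma_iy_i>\|W\|\text{ for all }i\}$. On this convex set $F$ is nonzero, with sign $\prod_i\sigma_i$. We call this sign the *parity* of $\sigma$.

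Write $\sigma\sim\tau$ if $O_\sigma$ and $O_\tau$ lie in one component of $\{F\ne0\}$. Call $\sigma$ *coherent* if $\operatorname{diag}(\sigma)W$ is coherent. Condition (iv) says that the component of $0$ contains $O_{(+,\dots,+)}$.

**Step 1: every component contains some $O_\sigma$.** Since $F$ is affine in $y_1$, we can move $y_1$ in one of the two directions without decreasing $|F|$, until $|y_1|>\|W\|$. Repeat with $y_2,\dots,y_d$.

**Step 2: if $\sigma$ is coherent, the component of $O_\sigma$ does not contain $0$.** For suitable signs $\rho_i$, the matrix

$$M(y)=\operatorname{diag}(\sigma_i\rho_i)\,\big(W-\operatorname{diag}(y)\big)\operatorname{diag}(\rho_i)$$

has positive off-diagonal entries. By Perron–Frobenius, the largest real part of its eigenvalues is itself an eigenvalue. This number is continuous in $y$, negative on $O_\sigma$, and nonzero wherever $F\ne0$. So it is negative on the whole component.

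On that component, $-M(y)^{-1}=\int_0^\infty e^{tM(y)}dt$ has positive diagonal. But $M(0)^{-1}$ has zero diagonal, because $U$ does. This proves the step, and with it part (a).

Steps 3–5 hold for any real matrix $W$ of size $d\ge3$ satisfying (Gen), a condition inherited by principal submatrices. They prove the following.

> **Claim.** All noncoherent patterns of the same parity are equivalent.

**Step 3: three elementary facts.**

*Lifting.* Suppose that $\sigma$ and $\tau$ agree outside an index set $S$, and that their restrictions are equivalent for the principal submatrix $W_S$. Then $\sigma\sim\tau$. To see this, take a path for $W_S$ whose endpoints have coordinates larger than $\|W\|$ in absolute value, and set $y_i=t\sigma_i$ for $i\notin S$. As $t\to\infty$, the ratio $F/\prod_{i\notin S}y_i$ tends to the determinant for $W_S$, uniformly on the path.

*Flipping a pair.* Put $\pi_{ij}=W_{ij}W_{ji}$. If $\sigma_i\sigma_j\pi_{ij}<0$, then reversing both $\sigma_i$ and $\sigma_j$ gives an equivalent pattern. Indeed, on the line $(y_i,y_j)=(W_{ii}+t\sigma_i,\ W_{jj}+t\sigma_j)$, the $2\times2$ determinant is $\sigma_i\sigma_jt^2-\pi_{ij}\ne0$. Now lift.

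*Coherence.* A matrix $M$ of size at least three is coherent if and only if $M_{ij}M_{ji}>0$ and $M_{ij}M_{jl}M_{li}>0$ for all distinct indices. For sufficiency, take $\rho_1=1$ and $\rho_j=\operatorname{sign}M_{1j}$. So a pattern is coherent exactly when its restriction to every triple is.

There is also at most one coherent pattern. If $\sigma$ and $\tau$ are both coherent, the conditions on pairs give $\tau=\pm\sigma$, and the conditions on triples exclude $\tau=-\sigma$.

**Step 4: the claim for $d=3$.** Multiplying row $i$ of $W$ and the coordinate $y_i$ by $-1$ only relabels the patterns, and it preserves (Gen). Using such changes, we may give $\pi_{12},\pi_{13},\pi_{23}$ the same sign.

Suppose all three are negative. Pair flips join $(+,+,+)$ to every other pattern of its parity, and likewise for $(-,-,-)$.

Suppose all three are positive. Pair flips join the three patterns with one minus sign, and they join the three patterns with two. The numbers $c_+=W_{12}W_{23}W_{31}$ and $c_-=W_{13}W_{32}W_{21}$ have product $\pi_{12}\pi_{13}\pi_{23}>0$. Replacing $W$ by $-W$ if necessary, assume both are positive. Then $(+,+,+)$ is coherent, and it remains to join $(-,-,-)$ to $(+,+,-)$.

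Put $\kappa=\sqrt{c_+c_-}$, and substitute $y_i=W_{ii}+\kappa w_i/\pi_{jl}$, where $\{i,j,l\}=\{1,2,3\}$. Then

$$F/\kappa=w_1w_2w_3-w_1-w_2-w_3-c,\qquad c=\frac{c_++c_-}{\kappa}.$$

By (Gen), $c_+\neq c_-$, so $c>2$. The following path stays in $\{F<0\}$.

1. Move along $w=(-t,-t,-t)$ from large $t$ down to $t=1$. Here $F/\kappa=-t^3+3t-c\le2-c$.
2. Move along $w=(t,t,-1)$ from $t=-1$ to large $t$. Here $F/\kappa=2-c-(t+1)^2$.
3. Decrease $w_3$. Its coefficient is $t^2-1>0$, so $F$ decreases.

This path joins the two patterns.

**Step 5: induction.** Let $d\ge4$, and consider only patterns of one fixed parity. Let $\mathcal C(l,\epsilon)$ be the set of those with $\sigma_l=\epsilon$ whose restriction to the other $d-1$ indices is noncoherent. By induction and lifting, each $\mathcal C(l,\epsilon)$ lies in one equivalence class.

For each $l$, at most one pattern of our parity has a coherent restriction to the other indices. So for some sign $\epsilon_l$, the set $\mathcal C(l,\epsilon_l)$ contains every pattern with $\sigma_l=\epsilon_l$.

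For $l'\ne l$ and either sign $\epsilon$, there are $2^{d-3}\ge2$ patterns with $\sigma_l=\epsilon_l$ and $\sigma_{l'}=\epsilon$. At most one of them is missing from $\mathcal C(l',\epsilon)$. Hence $\mathcal C(l,\epsilon_l)$ meets $\mathcal C(l',\epsilon)$. Taking $l=1$ and $l=2$ shows that all these sets lie in one class.

A noncoherent pattern has a noncoherent triple, so it belongs to $\mathcal C(l,\sigma_l)$ for any $l$ outside that triple. This proves the claim.

**Part (b).** By Steps 1 and 2, the component of $0$ contains $O_\sigma$ for some noncoherent $\sigma$. The parity of $\sigma$ is $\operatorname{sign}F(0)$, which is the index. If the index is $+1$ and $W$ is not coherent, the claim gives $\sigma\sim(+,\dots,+)$, so (iv) holds. Necessity of index $+1$ is part of Theorem 2.

**Part (c).** By Lemma 5, it suffices to check that no condition in (Gen) fails identically on invertible matrices $U$ with zero diagonal. Fix distinct $i,j,l$. For $d\ne4$, let $W$ be a permutation matrix with zero diagonal and $W_{ij}=W_{jl}=W_{li}=1$. For $d=4$, let $W$ be invertible and skew-symmetric, with no zero off-diagonal entry. In each case $W^{-1}$ has zero diagonal, and both conditions hold for $(i,j,l)$. ∎

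### B.2 Proof of Theorem 4

Represent a mixed strategy by its mean in $[-1,1]$, which only rescales $U$ by a positive constant. The twelve players have strategies $u_{al}$ and $w_{al}$, for $a\in\{1,2\}$ and $l\in\{1,2,3\}$.

The payoff advantage of action $+1$ is $w_{al}$ for the player choosing $u_{al}$. For the player choosing $w_{al}$, it is

$$G_{a1}=2u_{a3}-u_{a1}+c_a(u),\qquad G_{a2}=u_{a1}-u_{a2},\qquad G_{a3}=u_{a2}-u_{a3}.$$

To define $c_1$ and $c_2$, put $Z=X_1+\mathrm iX_2$. Take the real and imaginary parts of the cubic $(\mathrm i-2)|Z|^2Z$, and replace each power $X_a^r$ by $u_{a1}\cdots u_{ar}$. Every advantage is then affine in each opponent's strategy and independent of the player's own, so this defines a finite game.

**Uniqueness.** At an equilibrium, $G_{al}>0$ forces $w_{al}=1$ and then $u_{al}=1$. Likewise $G_{al}<0$ forces $u_{al}=-1$. For $l=2,3$ both cases are impossible, so $u_{a1}=u_{a2}=u_{a3}=:X_a$. Therefore

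$$G_{11}+\mathrm iG_{21}=Z\big(1-2|Z|^2+\mathrm i|Z|^2\big).$$

Suppose $Z\ne0$. Then this number is nonzero, so some $|X_a|=1$ and $|Z|\ge1$. Each product $X_aG_{a1}$ is nonnegative, but their sum is $|Z|^2(1-2|Z|^2)<0$. This is a contradiction.

Hence $u=0$, and indifference of the $u$-players gives $w=0$. The origin is the only equilibrium.

**The Jacobian.** Up to the positive scale factor,

$$U=\begin{pmatrix}0&I\\D&0\end{pmatrix},\qquad D=\operatorname{diag}(P-I,\ P-I),\qquad P=\begin{pmatrix}0&0&2\\1&0&0\\0&1&0\end{pmatrix}.$$

Since $P^3=2I$, we have $(P-I)^{-1}=I+P+P^2$. So the equilibrium is regular, and

$$W=\begin{pmatrix}0&D^{-1}\\I&0\end{pmatrix}$$

is entrywise nonnegative.

**Perturbation.** The derivative of the diagonal of $W^{-1}$ with respect to the diagonal of $W$ is the matrix $(-U_{ij}U_{ji})_{ij}$. Here this is the permutation matrix that exchanges $u_{al}$ and $w_{al}$, so it is invertible.

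By the implicit function theorem, we can add a small positive number to every off-diagonal entry of $W$ and adjust its diagonal so that the inverse $\tilde U$ still has zero diagonal. Replace the linear part of the advantages by $\tilde U$. The new game is arbitrarily close to the old one, and $\tilde U^{-1}$ is coherent.

Having a unique equilibrium that is regular and completely mixed is an open property. This follows from upper hemicontinuity of the equilibrium set and the implicit function theorem, which also shows that the equilibrium varies continuously. Coherence is open as well. So every game near the new one has a unique equilibrium with coherent $W$. By Theorem 3(a), that equilibrium is not learnable under relative feedback. ∎
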